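# The price of Lipschitz continuity in distributed generalized Nash equilibrium seeking for strongly monotone nonsmooth multi-cluster games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Proximal algorithms for nonsmooth games are made Lipschitz continuous so that the players do not chatter. This paper shows what that requirement costs in speed. The games have fixed dimension, a strongly monotone smooth part, private nonsmooth payoff terms, coupled nonsmooth inequality constraints and a resource allocation constraint. First, a distributed Lipschitz flow over switching unbalanced digraphs approaches the variational generalized Nash equilibrium (GNE) with error $O(e^{-c\sqrt t})$. It needs no rank, polyhedrality or error-bound condition. Second, exponential convergence is impossible. On a generic two-player game with decisions in $\mathbb R^4$, a Lipschitz flow with bounded speed and proximal steps bounded away from zero has error at least $e^{-Ct/\log t}$ at arbitrarily large times. Third, the optimal rate of Lipschitz iterations is exactly $e^{-\Theta(\sqrt{t\log t})}$, whereas unbounded gains permit geometric convergence. The gap between the two bounds for flows is left open.**

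***Index Terms*—Distributed algorithms, Lipschitz algorithms, Proximal operator, Multi-cluster games, Convergence rate, Lower bounds**

## I. Introduction

Subgradient dynamics for nonsmooth games have discontinuous right-hand sides, which make physical players vibrate. Wei, Zeng, Fang, Ding and Ding [1] address this for directed multi-cluster games by passing every nonsmooth function through its own proximal operator. The result is a Lipschitz algorithm, for which they study asymptotic convergence.

How fast can such an algorithm be? In continuous time this question needs a normalization, since rescaling time changes any rate. A Lipschitz bound supplies one. In particular, one would like to know whether some Lipschitz design converges exponentially on strongly monotone games, as gradient play does in the smooth unconstrained case. We show that none does, and that all polynomial rates can nevertheless be beaten.

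### A. Literature review

*1) Nonsmooth Games:* Subgradient dynamics for multi-cluster games are studied in [2], and the double proximal scheme of [1] originates in [3]. Exponential convergence of primal-dual methods is known under additional structure, such as full-rank affine constraints or a single nonsmooth term [4]–[6]. For strongly monotone games with nonlinear shared constraints, the recent work [7] obtains the rates $O(t^{-2/3})$ and $O(1/t)$ under error bounds. Prescribed-time designs [8] use growing gains and are not uniformly Lipschitz. We know of no Lipschitz algorithm with a superpolynomial rate on the whole class considered here.

*2) Lower Bounds:* The polynomial lower bounds for proximal and primal-dual methods [9], [10] need a dimension that grows with the number of steps. In fixed dimension, cutting-plane methods converge geometrically [11], [12]. Counting oracle calls therefore cannot exclude exponential convergence. Lower bounds for normalized continuous-time methods in smooth minimization appear in [13].

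*3) Origin of the Techniques:* Our separating vector is of the kind used in projective splitting [14]. Step I below is a softened ellipsoid step, and Step II is related to rescaled perceptron methods [15]. Simulating an iteration by a flow with two alternating registers is a classical device [16]. The lower bound combines a resisting oracle [11] with the principle behind metastability in circuits [17]: a Lipschitz system needs time of order $\log(1/\epsilon)$ to react to a signal of size $\epsilon$.

### B. Contribution

The games satisfy Assumption 1 below. Their dimension is fixed, their smooth part is strongly monotone, and each nonsmooth term depends only on its owner's decision. The algorithms access the game through the oracles used in [1].

(i) We construct a distributed Lipschitz flow with error $O(e^{-c\sqrt t})$ on jointly strongly connected digraphs (Theorem 1). It needs no weight balancing or left eigenvector. It uses a common clock, one designated player and bounds on the problem constants.

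(ii) We prove that no Lipschitz flow with bounded speed and proximal steps bounded away from zero converges exponentially on every game of the class (Theorem 3). This holds even for centralized, time-varying flows with any number of states, and even if the rate may depend on the game.

(iii) We prove that $e^{-\Theta(\sqrt{t\log t})}$ is the optimal rate of Lipschitz iterations (Theorems 2 and 3). The lower bound allows arbitrary proximal steps and covers fixed-step implementations of Lipschitz flows.

Section II collects preliminaries and Section III states the problem. Section IV gives the algorithms, Section V their convergence, and Section VI the lower bounds. Section VII concludes.

## II. Mathematical Preliminaries

Write $t^+=\max\{t,0\}$, $t^-=\max\{-t,0\}$ and $\|z\|_H^2=z^THz$. The open ball of center $s$ and radius $\rho$ is $\mathbb B(s,\rho)$. Logarithms are natural.

### A. Graph Theory

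Player $k$ receives from player $l$ with a piecewise continuous weight $a_{kl}(t)\in[0,\bar a]$. The network is *jointly strongly connected with window $T_0$* if, for every $t$, the edges with $\int_t^{t+T_0}a_{kl}\ge1$ form a strongly connected digraph. In discrete time, the same is required of the edges that appear during any $T_0$ consecutive steps. Flooding then delivers a message to all $n$ players within $nT_0$ steps.

*Lemma 1 ([18]):* On such a network, fix a player $l$ and set $e_l\equiv0$. The system $\dot e_k=\sum_{l'}a_{kl'}(t)(e_{l'}-e_k)$, $k\ne l$, is uniformly exponentially stable, with constants depending only on $n,\bar a,T_0$.

### B. Proximal Operator

For a proper closed convex $f$ and $\lambda>0$,

$$p=\mathrm{prox}_{\lambda f}[y]\iff y-p\in\lambda\,\partial f(p).\tag{1}$$

We set $\mathrm{prox}_{0f}[y]=y$. If $f$ is $K$-Lipschitz, then

$$\|\mathrm{prox}_{\lambda f}[y]-\mathrm{prox}_{\lambda'f}[y']\|\le\|y-y'\|+K|\lambda-\lambda'|.\tag{2}$$

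Indeed, if $y=p+\lambda\xi$ with $\xi\in\partial f(p)$, then $p=\mathrm{prox}_{\lambda'f}[p+\lambda'\xi]$, and proximal operators are nonexpansive.

Condition (1) is local. Thus, if two convex functions agree outside a closed set and the proximal point of one lies outside that set, their proximal points coincide. We call this property *locality*.

## III. Problem Statement

There are $n$ players in $m$ clusters. Player $i$ of cluster $j$ chooses $x_j^i\in\mathbb R^q$ and has the payoff $f^1_{j,i}(x_j^i,x_{-j})+f^2_{j,i}(x_j^i)$. The players of cluster $j$ must agree on one decision $x_j$, and they minimize the sum of their payoffs. The profile $x=(x_1,\dots,x_m)$ must satisfy

$$\sum_jx_j=\sum_jr_j,\qquad G_j(x_j):=\sum_ig_{j,i}(x_j)\le0.\tag{3}$$

Let $F_j(x)=\sum_i\nabla_{x_j}f^1_{j,i}(x)$. A *KKT point* $z^*=(x^*,y^*,w^*,\omega^*,v^*)$ satisfies (3) and

$$\begin{gathered}y^*_{j,i}\in\partial f^2_{j,i}(x_j^*),\qquad w^*_{j,i}\in\omega_j^*\partial g_{j,i}(x_j^*),\\ F_j(x^*)+v^*+\sum_i(y^*_{j,i}+w^*_{j,i})=0,\qquad\omega_j^*\ge0,\quad\omega_j^*G_j(x_j^*)=0.\end{gathered}\tag{4}$$

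Its dimension is $N=(m+2n+1)q+m$.

*Assumption 1:* There are known constants $\mu>0$ and $\varrho\ge1$ such that:

(1) Each $\nabla_{x_j}f^1_{j,i}$ is $\varrho$-Lipschitz, and $F=(F_j)_j$ is $\mu$-strongly monotone.

(2) Each $f^2_{j,i}$ is proper, closed and convex. Each $g_{j,i}$ is convex and $\varrho$-Lipschitz.

(3) A KKT point exists with $\|z^*\|\le\varrho$. The quantities $\|\nabla_{x_j}f^1_{j,i}(0)\|$, $|g_{j,i}(0)|$ and $\|r_j\|$ are at most $\varrho$.

(4) The network of all players is jointly strongly connected, with known $\bar a$ and $T_0$.

Then $x^*$ is the unique variational GNE. The multipliers need not be unique. The error of an algorithm is
$$E(t)=\max_{j,i}\|x_j^i(t)-x_j^*\|.$$

*Remark 1:* Assumption 1 is stronger than the assumptions stated in [1] in requiring a strongly monotone Lipschitz $F$ and private nonsmooth terms. Its network condition is weaker.

As in [1], the leader of cluster $j$ knows $r_j$, and each player has the *oracles*

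$$\nabla_{x_j}f^1_{j,i}(\cdot),\qquad\mathrm{prox}_{\lambda f^2_{j,i}}[\cdot],\qquad\mathrm{prox}_{\omega g_{j,i}}[\cdot],\qquad g_{j,i}(\cdot).\tag{5}$$

The parameters $\lambda>0$ and $\omega\ge0$ are part of the query.

*Definition 1:* An *$L$-Lipschitz algorithm* has a state $\zeta$ in a finite-dimensional normed space and a fixed initial state. At time $t$ it calls at most $L$ oracles $\mathcal O^1,\mathcal O^2,\dots$ in a fixed order and obtains

$$o^l=\mathcal O^l\big(\Psi^l(t,\zeta,o^1,\dots,o^{l-1})\big).\tag{6}$$

It is a *flow* or an *iteration* according as

$$\dot\zeta=\Phi(t,\zeta,o)\qquad\text{or}\qquad\zeta(t+1)=\Phi(t,\zeta(t),o(t)).\tag{7}$$

The decisions are $\Gamma(t,\zeta(t))$. The maps $\Phi,\Psi^l,\Gamma$ are $L$-Lipschitz in $(\zeta,o)$ for every $t$. They may depend on the network and on the known constants, but not otherwise on the game. For a flow, $\Phi$ is piecewise continuous in $t$, each $\Psi^l$ is $L$-Lipschitz in $t$, and the steps satisfy $\lambda\ge1/L$.

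The nesting in (6) allows derivative feedback. In particular, the algorithm of [1], with any fixed parameters, is a Lipschitz flow.

## IV. GNE Seeking Algorithm Design

In Sections IV and V, $c,C,C_1$ denote positive constants depending only on the dimensions and the constants of Assumption 1. The algorithms run in *epochs* with parameters $\ell=\ell_0,2\ell_0,4\ell_0,\dots$, where $\ell_0$ is a sufficiently large constant. Put $\delta=e^{-\ell}$.

At a query point $z=(x,y,w,\omega,v)$, each player evaluates its gradient at $x$ together with

$$\hat x_{j,i}=\mathrm{prox}_{f^2_{j,i}}[x_j+y_{j,i}],\qquad\check x_{j,i}=\mathrm{prox}_{\omega_j^+g_{j,i}}[x_j+w_{j,i}],\qquad g_{j,i}(\check x_{j,i}).\tag{8}$$

These answers and the $r_j$ form a vector $o(z)$, which is $C$-Lipschitz in $z$ by (2). Set
$$\hat y_{j,i}=x_j+y_{j,i}-\hat x_{j,i},\qquad\check w_{j,i}=x_j+w_{j,i}-\check x_{j,i},\qquad\gamma_j=\sum_ig_{j,i}(\check x_{j,i}).$$
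Define $R(z)\in\mathbb R^N$ by

$$\begin{aligned}R_{x_j}&=F_j(x)+v+\sum_i(\hat y_{j,i}+\check w_{j,i}),&R_v&=\sum_j(r_j-x_j),\\ R_{y_{j,i}}&=\hat x_{j,i}-x_j,&R_{w_{j,i}}&=\check x_{j,i}-x_j,\\ R_{\omega_j}&=-\gamma_j-\gamma_j^-\min\{1,\omega_j^-/\delta^2\}.\end{aligned}\tag{9}$$

A designated player keeps a quadratic $Q(z)=\|z-\bar z\|_H^2$ and a decision estimate $X$. It stores $\xi=(\bar z,\delta^3H,X)$, which lies in the compact convex set $\Xi$ defined by
$$\|\bar z\|\le8N\varrho,\qquad(8N\varrho)^{-2}I\preceq H\preceq\delta^{-3}I,\qquad\|X\|\le16N\varrho.$$
Each epoch begins with the *reset* $\bar z=0$, $H=I/(2\varrho^2)$, which keeps $X$.

To *process* a query $z$ means to compute

$$\nu=\frac{R(z)}{\max\{\|R(z)\|_{H^{-1}},\delta\}},\qquad\pi=\min\Big\{1,\big(2-\|R(z)\|_{H^{-1}}/\delta\big)^+\Big\},\tag{10}$$

and to replace $X$ by $X+\pi(x-X)$, where $x$ is the first block of $z$. Each of the following steps produces a quadratic $Q^+$. The new $\bar z$ is its minimizer, and the new $H$ is half its Hessian.

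**Step I (for the flow).** Process $\bar z$. With $\beta=1/(8N)$ and $r(z)=\langle\nu,\bar z-z\rangle$, set

$$Q^+(z)=(1-3\beta^2)\Big[Q(z)+\beta\big(r(z)^2-r(z)\big)+\frac{\beta^2}4\Big]+\beta^2\frac{\|z\|^2}{\varrho^2}.\tag{11}$$

**Step II (for the iteration).** Let $\eta=\ell^{-1/(N+3)}$. Fix an $\eta/2$-net of the closed unit ball with at most $(5/\eta)^N$ points. Let $u_1,u_2,\dots$ run through this net $\lceil\eta^{-2}\rceil$ times. Process $z_k=\bar z+H^{-1/2}u_k$, obtaining $\nu_k$, and put $h_k=H^{-1/2}\nu_k$. Starting from $d_1=0$, compute

$$\vartheta_k=\big(1-\|u_k-d_k\|/\eta\big)^+,\qquad d_{k+1}=P(d_k-\eta\vartheta_kh_k),\tag{12}$$

where $P$ projects onto the closed unit ball. With $W=\sum_k\vartheta_k$ and $S(u)=\sum_k\vartheta_k\langle h_k,u_k-u\rangle^2$, set

$$Q^+(z)=\frac13\Big[Q(z)+\frac{S(H^{1/2}(z-\bar z))}{8\eta W}+\frac{\|z\|^2}{\varrho^2}\Big].\tag{13}$$

The queries of Step II do not depend on the answers received during that step.

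These steps have large gains, which must now be removed. Let $\mathcal T(\xi,o)$ denote Step I or the reset. Extend it to all arguments by projecting $\xi$ onto $\Xi$, projecting $o$ onto a fixed ball containing all possible answers, and projecting the result onto $\Xi$. It is built from bounded operations, divisions by numbers at least $\delta^3$, and inverses and square roots of matrices bounded below by a constant. Hence it is $\delta^{-C_1}$-Lipschitz.

Label the players $1,\dots,n$, with player 1 designated. Let $e_1$ consist of the projected $\bar z$ and of $X$. Let $o_l^l$ be the answers of player $l$ at the query point stored in $e_l$. The **distributed flow**, started from zero, is

$$\begin{aligned}\dot e_k&=\sum_la_{kl}(t)(e_l-e_k),&&k\ne1,\\ \dot o_k^l&=\sum_{l'}a_{kl'}(t)(o_{l'}^l-o_k^l),&&k\ne l,\\ \dot\xi'&=b_1(t)\big(\delta^{C_1}\mathcal T(\xi,o_1)-\xi'\big)+b_2(t)\xi',\\ \dot\xi&=b_3(t)(\xi'-\xi).\end{aligned}\tag{14}$$

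Here $o_1=(o_1^l)_l$. Each player takes as its decision its cluster's block of $X$ in its own copy $e_k$.

The gates $b_1,b_2,b_3$ are continuous functions with values in $[0,1]$. One application of $\mathcal T$ consists of four consecutive phases, each of duration $O(\ell)$:

1. *Wait* for time $C\ell$, with all gates zero.
2. *Load:* only $b_1$ is nonzero, and its integral is $C\ell$.
3. *Amplify:* only $b_2$ is nonzero, and its integral is exactly $C_1\ell$.
4. *Store:* only $b_3$ is nonzero, and its integral is $C\ell$.

Since $\delta^{C_1}\mathcal T$ is 1-Lipschitz, (14) is a Lipschitz flow with a constant independent of the epoch.

## V. Convergence Result

*Lemma 2:* For $\|z\|\le16N\varrho$, we have $\|R(z)\|\le C$ and

$$\langle R(z),z-z^*\rangle\ge\mu\|x-x^*\|^2-C\delta^2.\tag{15}$$

*Proof:* The answers are bounded by (2), (4) and Assumption 1. Hence $R$ and $\gamma_j$ are bounded.

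Subtract the stationarity equation in (4) from $R_{x_j}$. In $\langle R,z-z^*\rangle$, the terms containing $v-v^*$ cancel, and $F$ contributes at least $\mu\|x-x^*\|^2$. Omitting indices, each payoff term contributes
$$\langle\hat y-y^*,x-x^*\rangle+\langle\hat x-x,y-y^*\rangle=\langle\hat y-y^*,\hat x-x^*\rangle+\|x-\hat x\|^2.$$
This is nonnegative because $\hat y\in\partial f^2(\hat x)$.

The same identity holds for $\check w\in\omega^+\partial g(\check x)$. By the subgradient inequality and (4), the constraint terms of cluster $j$ therefore contribute at least
$$(\omega_j^+-\omega_j^*)\big(\gamma_j-G_j(x_j^*)\big)\ge(\omega_j^+-\omega_j^*)\gamma_j.$$
Add $R_{\omega_j}(\omega_j-\omega_j^*)$ to the right side. The sum is zero if $\omega_j\ge0$. If $\omega_j<0$, it is at least
$$-\omega_j^-\gamma_j^-\big(1-\min\{1,\omega_j^-/\delta^2\}\big)\ge-\delta^2|\gamma_j|.\qquad■$$

*Lemma 3:* Let $\xi\in\Xi$, $Q(z^*)\le1$ and $Q(z)\le1$. When $z$ is processed:

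(a) $\|\nu\|_{H^{-1}}\le1$, with equality if $\pi<1$.

(b) $-C\delta\le\langle\nu,z-z^*\rangle\le\|z-z^*\|_H\le2$.

(c) If $\pi>0$, then $\|x-x^*\|\le C\sqrt\delta$.

*Proof:* Note that $\|z\|\le16N\varrho$. Part (a) follows from (10), and (b) follows from (a) and (15). If $\pi>0$, then $\|R\|_{H^{-1}}<2\delta$. Hence (15) gives $\mu\|x-x^*\|^2\le4\delta+C\delta^2$. ■

*Lemma 4:* After a reset, perform either

(i) $\lceil C\ell\rceil$ applications of Step I, where the reset and each step may be followed by a displacement of $\xi$ within $\Xi$ of size at most $\delta^4$; or

(ii) $\lceil C\ell/\log\ell\rceil$ exact applications of Step II.

At the end, $\|X-x^*\|\le C\sqrt\delta$. Throughout, $\|X-x^*\|$ exceeds its initial value by at most $C\sqrt\delta$.

*Proof:* We show that $Q(z^*)\le1$ is preserved, and that $\det H$ grows during any step in which no query has $\pi=1$. The reset gives $Q(z^*)\le1/2$.

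(i) Since $|r(z)|\le\sqrt{Q(z)}$, the bracket in (11) is nonnegative. By Lemma 3, $r(z^*)\in[-C\delta,1]$, so the bracket is at most $1+\beta^2$ at $z^*$. Thus
$$\beta^2\|z\|^2/\varrho^2\le Q^+(z),\qquad Q^+(z^*)\le1-\beta^2.$$
It follows that the new center has norm at most $\varrho/\beta$ and that the new $Q$ satisfies $Q(z^*)\le1-\beta^2$. The new matrix is
$$H^+=(1-3\beta^2)(H+\beta\nu\nu^T)+\beta^2\varrho^{-2}I.$$
Since $\|\nu\|\le C/\delta$, the new state lies in $\Xi$. If $\pi<1$, then
$$\frac{\det H^+}{\det H}\ge(1-3N\beta^2)(1+\beta)\ge1+\frac\beta2.$$
A displacement of size $\delta^4$ changes $Q(z^*)$ and $\log\det H$ by at most $C\delta$. It therefore preserves $Q(z^*)\le1$ and leaves a growth factor of at least $1+\beta/4$.

(ii) Put $u^*=H^{1/2}(z^*-\bar z)$ and $s_k=\langle h_k,u_k-u^*\rangle$. Then $\|u^*\|\le1$, and Lemma 3 gives $\|h_k\|\le1$ and $s_k\in[-C\delta,2]$. If $\vartheta_k>0$, then $\|u_k-d_k\|\le\eta$. So (12) gives
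$$\|d_{k+1}-u^*\|^2\le\|d_k-u^*\|^2-2\eta\vartheta_ks_k+3\eta^2\vartheta_k.$$
Summing yields $\sum_k\vartheta_ks_k\le1/(2\eta)+3\eta W/2$.

Each pass through the net has total weight at least $1/4$. To see this, take a net point within $\eta/2$ of the value of $d$ at the start of the pass. If the weight collected before reaching that point is below $1/4$, then $d$ has moved less than $\eta/4$. That point then has weight at least $1/4$.

Hence $W\ge\eta^{-2}/4$. Using $s_k^2\le2s_k+C\delta$, we obtain
$$S(u^*)/W\le7\eta+C\delta\le8\eta.$$
Thus $Q^+(z^*)\le1$ and $Q^+(z)\ge\|z\|^2/(3\varrho^2)$. Also $H^+\preceq\frac13(\delta^{-3}+C\delta^{-2}/\eta+1)I$. So the new state lies in $\Xi$ and satisfies $Q(z^*)\le1$.

If no query has $\pi=1$, every $h_k$ is a unit vector. Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$,
$$\frac{\det H^+}{\det H}\ge3^{-N}\Big(1+\frac1{8\eta}\Big)\ge\eta^{-1/2}.$$

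In both cases $\det H\le\delta^{-3N}$, so some query has $\pi=1$ within the stated number of steps. That query overwrites $X$ with a point within $C\sqrt\delta$ of $x^*$. Every other update of $X$ is a convex combination with such a point. The displacements add at most $C\ell\delta^4$. ■

*Theorem 1:* Under Assumption 1, the Lipschitz flow (14), with epochs as in Lemma 4(i), has bounded state and bounded speed, and

$$E(t)+\max_{j,i}\|\dot x_j^i(t)\|\le Ce^{-c\sqrt t}.\tag{16}$$

*Proof:* The register $\xi$ is constant during the first three phases. Apply Lemma 1 first to the $e_k$ and then to the $o_k^l$. For a sufficiently long wait $C\ell$, the vector $o_1$ is within $\delta^{C_1+6}$ of the exact answers throughout the load phase.

After a sufficiently long load phase, $\xi'$ is within $C\delta^{C_1+6}$ of $\delta^{C_1}\mathcal T$, evaluated at the exact answers. Amplification multiplies $\xi'$ by exactly $\delta^{-C_1}$. The store phase then brings $\xi$ within $\delta^5$ of the exact value of $\mathcal T$. By induction, all states stay bounded, and so does the speed.

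The projections onto $\Xi$ of the successive values of $\xi$ thus satisfy Lemma 4(i). During a store phase, $X$ moves along a segment toward the corresponding block of $\xi'$. Consequently, throughout the epoch following the one with parameter $\ell$,
$$\|X-x^*\|+\|\dot X\|\le Ce^{-\ell/2}.$$
That following epoch ends by time $C\ell^2$, which proves (16) for player 1.

By Lemma 1, the errors of the other players' copies of $X$ are bounded by
$$Ce^{-c't}+C\int_0^te^{-c'(t-s)}e^{-c\sqrt s}\,ds$$
for some $c'>0$. This is $O(e^{-c\sqrt t})$ because $\sqrt t-\sqrt s\le\sqrt{t-s}$. Their velocities are bounded by a constant times these errors. ■

In particular, every player's decision follows a path of finite length.

*Theorem 2:* Under Assumption 1, there is a distributed Lipschitz iteration with a fixed number of states such that

$$E(t)\le Ce^{-c\sqrt{t\log t}},\qquad t\ge1.\tag{17}$$

If the Lipschitz constant may grow with $t$, then $E(t)\le Ce^{-ct}$ is attainable.

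*Proof:* A $2^k$-Lipschitz map can be evaluated exactly in $k+2$ uniformly Lipschitz steps. Write $2^{-k}$ times its value into a buffer, double the buffer $k$ times, and copy it. We use this to implement Lemma 4(ii). As before, arguments are first projected onto compact convex sets containing all values that occur; in (13) this includes $W\ge1$ and convexity of $S$.

Player 1 stores $H^{-1/2}$ in addition to $\xi$, so each query $z_k$ is a $C$-Lipschitz function of its registers. The query and $X$ are flooded, and the answers are flooded back, in $O(nT_0)$ steps. Which register is copied into which depends only on the graph history. These steps are therefore uniformly Lipschitz.

Let $\varpi$ collect $d_k$, the partial sums for $W$ and for the coefficients of $S$, and a working copy of $X$. Its update after one query is $(C/\eta)$-Lipschitz in $\varpi$ and $\delta^{-C_1}$-Lipschitz in $(\xi,o)$, after enlarging $C_1$ if necessary. Store $\delta^{C_1}\varpi$ instead of $\varpi$. The update of this stored quantity is $(C/\eta)$-Lipschitz in all its arguments, so it takes $O(\log(1/\eta))$ steps.

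Step II has $O(\eta^{-N-2})$ queries, which together take $O(\eta^{-N-3})=O(\ell)$ steps. Forming the new $\xi$ and $H^{-1/2}$ is a $\delta^{-C}$-Lipschitz operation and takes another $O(\ell)$ steps. An epoch therefore takes $O(\ell^2/\log\ell)$ steps.

Each player outputs its block of the latest $X$ received. By Lemma 4, from the delivery of an epoch's final $X$ until the next such delivery, $E(t)\le Ce^{-\ell/2}$. In that period $t\le C\ell^2/\log\ell$, which proves (17).

With unrestricted gains, each Step I takes $O(nT_0)$ steps. An epoch then takes $O(\ell)$ steps, and the rate is geometric. ■

*Remark 2:* These algorithms establish attainable rates; they are not tuned for practical use. The constants depend on the dimension, and accuracy $\epsilon$ requires internal signals that are accurate to a power of $\epsilon$.

## VI. Lower Bounds

Consider two clusters with one player each and $q=4$. Write $x_1=(u,s)\in\mathbb R^2\times\mathbb R^2$. Take $r_j=0$, $g_{j,1}\equiv-1$ and
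$$f^1_{j,1}=\tfrac14\|x_j\|^2,\qquad f^2_{1,1}(x_1)=\varphi(u),\qquad f^2_{2,1}(x_2)=\psi(-x_2),$$
where $\varphi$ and $\psi$ are convex and 1-Lipschitz. These games satisfy Assumption 1 with $\mu=1/2$ and $\varrho=4$. Their equilibrium is $x_1^*=-x_2^*$, the minimizer of

$$\tfrac12\|(u,s)\|^2+\varphi(u)+\psi(u,s).\tag{18}$$

Let $\mathcal G$ be the space of pairs $(\varphi,\psi)$ with the topology of locally uniform convergence. It is completely metrizable. A property is *generic* if it holds on a dense $G_\delta$ subset, which is nonempty by Baire's theorem.

*Theorem 3:* For every $L$ there is a constant $C_L$ with the following properties.

(a) Fix an $L$-Lipschitz iteration. For a generic game in $\mathcal G$,

$$E(t)>e^{-C_L\sqrt{t\log t}}\quad\text{for infinitely many integers }t.\tag{19}$$

(b) Fix an $L$-Lipschitz flow. For a generic game in $\mathcal G$, either $\sup_t\|\dot\zeta(t)\|=\infty$, or

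$$E(t)>e^{-C_Lt/\log t}\quad\text{for infinitely many integers }t.\tag{20}$$

*Proof:* **(1) Reduction to density.** For flows, first assume $\|\Phi\|\le V$. The constant $C_L$ will not depend on $V$.

By (2), all oracles are uniformly Lipschitz. Grönwall's inequality, or its discrete version, gives a constant $\Lambda$ depending only on $L$ with the following property.

> **(G)** Suppose the oracles of two games differ everywhere by at most $\epsilon$, and the two states agree at time $t_0$. Then, for $D\ge1$, all queries and answers during $[t_0,t_0+D)$ differ by at most $e^{\Lambda D}\epsilon$.

The equilibrium depends continuously on $(\varphi,\psi)$, and so do the oracles, uniformly on bounded sets of queries. The same Grönwall argument shows that $E(T)$ is continuous on $\mathcal G$ for each $T$. Hence the games satisfying the inequality in (19), or in (20), at some integer $T\ge k$ form an open set. By Baire's theorem, it suffices to prove that this set is dense for each $k$.

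**(2) A family near any given game.** Pairs with Lipschitz constants below 1 are dense. Fix such a pair $(\varphi_0,\psi_0)$, and let $\varepsilon>0$ be small enough that both constants are at most $1-2\varepsilon$. From now on, measure $(u,s)$ from its equilibrium. Choose affine minorants $\ell_1,\ell_2$ of $\varphi_0,\psi_0$, exact at the origin, whose gradients certify optimality in (18).

For a small $\theta>0$, put $\sigma=\varepsilon\theta/4$. Define the Huber function
$$\mathrm{hub}(s)=\begin{cases}\|s\|^2/2,&\|s\|\le\sigma,\\ \sigma\|s\|-\sigma^2/2,&\|s\|>\sigma.\end{cases}$$
Let $p_1,p_2$ be smooth functions supported in $\mathbb B(0,\sigma/2)$, with Hessians of norm at most $1/2$. Then $A_i=\mathrm{hub}+p_i$ is convex and $2\sigma$-Lipschitz, and $|p_i|\le\sigma^2$. Set

$$\begin{aligned}\varphi(u)&=\max\{\varphi_0(u)-\varepsilon,\ \ell_1(u)+A_1(u/\theta)\},\\ \psi(u,s)&=\max\{\psi_0(u,s)-\varepsilon,\ \ell_2(u,s)+\varepsilon\|u-\theta s\|+A_2(s)\}.\end{aligned}\tag{21}$$

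For small $\theta$, this pair belongs to $\mathcal G$ and differs from $(\varphi_0,\psi_0)$ by at most $2\varepsilon(1+\|(u,s)\|)$. It remains to find a slow game of the form (21) for every sufficiently large $T$.

For $\|u\|,\|s\|\le\sigma$, the second branches in (21) are active. There the objective (18) equals, up to a constant,
$$\tfrac12\|u\|^2+\tfrac12\|s\|^2+A_1(u/\theta)+A_2(s)+\varepsilon\|u-\theta s\|.$$
The $u$-gradient of its smooth part has norm at most $\sigma+\varepsilon/2<\varepsilon$, so the last term is an exact penalty. The equilibrium is therefore $(\theta s_0,s_0)$ whenever $s_0\in\mathbb B(0,\sigma/2)$ is a critical point of
$$\tfrac\kappa2\|s\|^2+p_1(s)+p_2(s),\qquad\kappa=3+\theta^2.$$
We call $s_0$ the *solution*.

**(3) Moving the solution.** Fix a smooth cutoff $\chi$ that equals 1 on $\mathbb B(0,1/2)$ and is supported in $\mathbb B(0,3/4)$. Suppose that $p_1,p_2$ are affine on a ball $\mathcal B=\mathbb B(s_0,\rho)\subset\mathbb B(0,\sigma/2)$ centered at the solution. Define

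$$\chi_d(s)=-\kappa\langle d,s-s_0\rangle\,\chi\big((s-s_0)/\rho\big),\qquad\|d\|\le c_0\rho.\tag{22}$$

Here $c_0\le1/4$ is a universal constant for which the Hessian of $\chi_d$ has norm at most $1/2$. Adding $\chi_d$ to $p_1$ or to $p_2$ preserves the family (21) and moves the solution to $s_0+d$. Both functions remain affine on $\mathbb B(s_0+d,\rho/4)$.

Call $\mathcal B$ *$\varphi$-hidden until $t$* if no answer $u$ of $\mathrm{prox}_{\lambda\varphi}$ before time $t$ lies in $\theta\mathcal B$. Call it *$\psi$-hidden until $t$* if no answer $(u,s)$ of $\mathrm{prox}_{\lambda\psi}$ before time $t$ has $s\in\mathcal B$. Locality gives two facts.

- Changing $p_1$ on a $\varphi$-hidden ball, or $p_2$ on a $\psi$-hidden ball, leaves the run unchanged until $t$.
- Changing $p_1$ on $\mathcal B$ changes the oracles by at most $2\theta\rho$ everywhere. Indeed, two different answers must both have their $u$-component in $\theta\mathcal B$.

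Thus a change of $p_1$ can move the solution by $c_0\rho$ while producing a signal of size only $2\theta\rho$.

Starting from $p_1=p_2=0$, we construct games and balls $\mathcal B_0,\dots,\mathcal B_K$ of radii $\rho_0,\dots,\rho_K$, where $KD\ge T$. In game $k$, the ball $\mathcal B_k$ will be centered at the solution and $\varphi$-hidden until $kD$, and $p_1,p_2$ will be affine on it. For $k=0$ this holds whenever $\rho_0\le\sigma/2$.

At the end, add $\chi_d$ or $\chi_{-d}$ to $p_1$ on $\mathcal B_K$, with $\|d\|=c_0\rho_K$. The two games have the same output at time $T$. One of them therefore satisfies

$$E(T)\ge c_0\rho_K.\tag{23}$$

**(4) Iterations.** Choose
$$D=\lceil\sqrt{T\log T}\rceil,\qquad K=\lceil T/D\rceil,\qquad\theta=\frac{e^{-\Lambda D}}{2T},\qquad\rho_k=\frac\sigma2T^{-2k}.$$
At most $2LT$ answers are given before time $KD$.

Run game $k$ until time $(k+1)D$, and place a disc of radius $2\rho_k/T$ around the $s$-component of each $\psi$-answer. For large $T$, these discs have total area smaller than that of a disc of radius $c_0\rho_k$. So there is an admissible $d$ such that $s_0+d$ lies outside all of them. Add $\chi_d$ to $p_1$.

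The run is unchanged until $kD$. By (G), the later answers before $(k+1)D$ move by at most $2\theta\rho_ke^{\Lambda D}=\rho_k/T$. In the new game, the ball $\mathcal B'=\mathbb B(s_0+d,\rho_k/T)$ is therefore $\psi$-hidden until $(k+1)D$.

Now apply the same area count on $\mathcal B'$ to the points $u/\theta$, where $u$ ranges over the $\varphi$-answers of the new game. It gives an admissible displacement $d'$ such that $\mathcal B_{k+1}=\mathbb B(s_0+d+d',\rho_k/T^2)$ is $\varphi$-hidden until $(k+1)D$. Add the corresponding function (22) on $\mathcal B'$ to $p_2$. This moves the solution to the center of $\mathcal B_{k+1}$ without changing the run until $(k+1)D$. The induction is complete.

By (23), for large $T$,
$$-\log E(T)\le\Lambda D+2K\log T+O(\log T)<(\Lambda+3)\sqrt{T\log T}.$$
This proves (a).

**(5) Flows.** Here $p_2=0$ throughout. Choose
$$K=\lceil\tfrac12\log T\rceil,\quad D=T/K,\quad\theta=e^{-(\Lambda+1)D},\quad\rho_k=\theta\tau_k,\quad\tau_k=T^{-2\cdot3^k}.$$
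For large $T$ we have $\rho_0\le\sigma/2$. Moreover,
$$\log(1/\tau_K)\le6T^{0.55}\log T=o(D).$$

To a $\varphi$-query $(\lambda,y)$ with answer $u$, associate the point
$$\hat s=-\frac\theta{\kappa-1}\Big(\frac{y-u}\lambda-\nabla\ell_1\Big).$$
If $u=\theta s$ with $\|s\|<\sigma/2$, then (1) gives $\hat s=-\nabla A_1(s)/(\kappa-1)$. On that ball, this map of $s$ is 1-Lipschitz and fixes the solution. Hence a ball centered at the solution is $\varphi$-hidden if no point $\hat s$ enters it.

We have $\lambda\ge1/L$ and $\|(y-u)/\lambda\|\le1$. So between any two queries, $\hat s$ changes by at most $\theta L$ times the sum of the changes in $\lambda$, $y$ and $u$. Since $\|\dot\zeta\|\le V$, the points $\hat s$ during $[0,T]$ form at most $L$ curves of length $O(\theta T)$. The implied constant depends only on $L$ and $V$.

In game $k$, the $2\rho_{k+1}$-neighborhood of these curves has area
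$$O\big(\theta^2(T\tau_k^3+\tau_k^6)\big)=O(\rho_k^2/T).$$
For large $T$, we can therefore choose an admissible $d$ with $s_0+d$ outside this neighborhood. Add $\chi_d$ to $p_1$.

The curves are unchanged until $kD$. By (G), from then until $(k+1)D$ they move by at most
$$6L\theta^2\rho_ke^{\Lambda D}\le6L\theta e^{-D}\le\theta\tau_K\le\rho_{k+1}.$$
So $\mathcal B_{k+1}=\mathbb B(s_0+d,\rho_{k+1})$ is $\varphi$-hidden until $(k+1)D$, and the induction is complete. By (23), for large $T$,
$$E(T)\ge c_0\theta\tau_K>e^{-(\Lambda+2)D}\ge e^{-2(\Lambda+2)T/\log T}.$$

Finally, consider a general flow. For each integer $V\ge1$, compose $\Phi$ with the radial retraction onto the ball of radius $V$. This gives a $2L$-Lipschitz flow with speed at most $V$. A generic game satisfies (20) for all these countably many flows at once. Any run of the original flow with bounded speed is a run of one of them. This proves (b). ■

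*Remark 3:* An autonomous Lipschitz flow has bounded speed along every bounded trajectory. Hence no choice of fixed parameters makes the algorithm of [1] converge exponentially on all games in $\mathcal G$. This does not conflict with exponential convergence on structured subclasses.

*Remark 4:* If the oracles of a Lipschitz flow are sampled and held with a fixed period, its period map is a Lipschitz iteration, so Theorem 3(a) applies. Flow (14) tolerates such sampling after its wait phase is extended by one period. The exponent $1/2$ in (16) is thus optimal among flows with sampled oracles.

*Remark 5:* The amplification used in Section IV is necessary for a superpolynomial rate. Suppose an iteration satisfies (G) with $MD^p$ in place of $e^{\Lambda D}$, as nonexpansive splitting schemes do with $p=1$. Repeat part (4) of the proof with $D=T$, $K=1$ and $\theta=1/(2MT^{p+1})$. It gives $E(t)>t^{-p-4}$ infinitely often on a generic game.

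## VII. Conclusion

For strongly monotone nonsmooth multi-cluster games of fixed dimension, Lipschitz continuity rules out exponential convergence in the model of Definition 1, for iterations and for flows of bounded speed. It still permits root-exponential convergence, even over switching unbalanced digraphs. For iterations, the optimal rate is $e^{-\Theta(\sqrt{t\log t})}$. For flows with continuous oracle access, the optimal rate lies between $e^{-c\sqrt t}$ and $e^{-Ct/\log t}$, and its exact order remains open. It is also open whether a root-exponential Lipschitz flow can be built without a common clock.
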